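# The Price of a Time Grid in Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time Iterative Markovian Fitting (D-IMF) has the Schrödinger Bridge as its fixed point on every time grid, so a coarse grid can only cost iterations. We determine this cost relative to continuous-time IMF on the same marginals. For supports of diameter at most $2R$, volatility $\epsilon$ and $N$ intermediate times, it is governed by $\lambda=R^2/(\epsilon N)$, in any dimension and without regularity assumptions. The worst-case slowdown of the uniform grid is $e^{\Theta(\lambda)}$, and every fixed grid can lose a factor exponential in $\lambda$. Shifting the grid at random before each iteration reduces the slowdown to at most $8(1+\lambda)$, even for $N=1$. No random grid does better by more than a constant factor. The bounds hold for the entropy removed by a Markovian projection from an arbitrary coupling, and for the exact local convergence rate. They rest on an identity: each coupling defines a measure on time intervals, and a Markovian projection removes exactly the mass of the intervals that its grid hits.

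## 1 Introduction

Iterative Markovian Fitting (IMF) [15, 16] computes the Schrödinger Bridge (SB) by projecting alternately onto Markov diffusions and onto mixtures of Brownian bridges. Gushchin et al. [6] showed that a Markov chain with $N$ intermediate times can replace the diffusion. Their procedure, D-IMF, has the correct fixed point for every grid. They observed for Gaussian marginals that the benefit of extra times soon levels off, and they conjectured that D-IMF behaves like IMF as $N\to\infty$.

We ask: **on the same marginals, how much slower than IMF can D-IMF be?** An additive discretization bound does not answer this, because the progress of IMF may itself be tiny. Separate convergence guarantees for the two procedures do not answer it either. What is needed is a multiplicative comparison.

**Contributions.**

1. **Identity.** We express the entropy removed by any Markovian projection, discrete or continuous, through a single measure on time intervals (§3.1).
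2. **Comparison.** We bound the loss caused by uniform and randomly shifted grids (§3.2) and transfer convergence rates from IMF to D-IMF (§3.3). For bounded marginals this also proves the conjecture of [6]. For Gaussians it accounts for the observed levelling off (§3.4).
3. **Sharpness.** Two-point marginals on the line give the lower bounds in the table below (§4).

| Grid with $N$ points, $\lambda=R^2/(\epsilon N)$ | Worst-case slowdown of the local rate |
|---|---|
| uniform | at most $2e^{\lambda}\sqrt{1+2\lambda}-1$; at least $e^{\lambda/2}$, and at least $\frac12\sinh\lambda$ for even $N$ |
| any fixed grid | at least $\lambda e^{\lambda/12}/24$ |
| randomly shifted | at most $8(1+\lambda)$ |
| any random grid | at least $\lambda/12$ |

**Notations.** Except in §3.4, $p_0$ and $p_1$ are probability measures on $\mathbb R^D$, each with support of diameter at most $2R$. Neither is a point mass, and no densities are assumed. A path is written $(x_t)_{t\in[0,1]}$, with endpoints $X=x_0$ and $Y=x_1$. A grid is a set $G=\{t_1<\dots<t_N\}\subset(0,1)$, and $t_0=0$, $t_{N+1}=1$. The symbol $G=\infty$ stands for continuous time. With $Z\sim\mathcal N(0,1)$, put

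$$\alpha_t=\frac{1-t}{\epsilon t},\qquad \beta_t=\frac{t}{\epsilon(1-t)},\qquad m(v)=e^{-v/2}\,\mathbb E\operatorname{sech}(\sqrt v\,Z).$$

The function $m$ is decreasing. Since $e^{-z^2/2}\le\operatorname{sech}z\le1$,

$$e^{-v}\le \frac{e^{-v/2}}{\sqrt{1+v}}\le m(v)\le e^{-v/2}.\tag{1}$$

## 2 Background

### 2.1 Markovian Projections and the Two Procedures

For a coupling $q$ of $p_0$ and $p_1$, let $T_q$ be the law obtained by drawing $(X,Y)\sim q$ and joining the two points by a Brownian bridge of volatility $\epsilon$.

**Continuous time.** The Markovian projection $M_q^\infty$ starts from $p_0$ and solves

$$dx_t=\frac{\mathbb E_{T_q}[Y\mid x_t]-x_t}{1-t}\,dt+\sqrt\epsilon\,dW_t .$$

It has the same one-time marginals as $T_q$ [2, 7, 16].

**Discrete time.** The projection of [6] is the Markov chain with initial law $p_0$ and transitions $T_q(dx_{t_{n+1}}\mid x_{t_n})$. We join its consecutive states by Brownian bridges and call the resulting path law $M_q^G$. Given its grid values, $T_q$ also consists of Brownian bridges, so this filling does not change the divergence between the two.

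In both cases let $\Phi_G(q)$ be the law of $(X,Y)$ under $M_q^G$. It is again a coupling. IMF and D-IMF are the iterations $q^{l+1}=\Phi_G(q^l)$, so our index $l$ counts full iterations.

### 2.2 The Schrödinger Bridge

The static SB $q^*$ is the unique coupling whose density with respect to $p_0\otimes p_1$ has the form $e^{\varphi_0(x)+\varphi_1(y)+x\cdot y/\epsilon}$. The process $T^*=T_{q^*}$ is Markov [11]. For bounded supports, the marginal equations show that this density is bounded above and away from zero. All couplings below satisfy $\mathrm{KL}(q\|q^*)<\infty$.

## 3 Comparing Discrete and Continuous Time

We give the interval identity in §3.1 and the main theorem in §3.2. We treat convergence rates in §3.3, Gaussians in §3.4 and earlier work in §3.5. All proofs are in Appendix B.

### 3.1 A Measure on Time Intervals

Define the *gain* of a Markovian projection as

$$\Delta_G(q)=\mathrm{KL}(T_q\|M_q^G).$$

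Identify an interval $[s,t]$ with a point of the triangle $\{0<s<t<1\}$, and define on this triangle

$$\mu_q(ds\,dt)=\frac{c(s,t)}{2\epsilon^2s^2(1-t)^2}\,ds\,dt,\qquad c(s,t)=\mathbb E_{T_q}\big\|\operatorname{Cov}(X,Y\mid x_s,x_t)\big\|_F^2 .$$

**Theorem 3.1 (The gain is the mass of the intervals hit).** *For every finite grid $G$,*

$$\Delta_G(q)=\mu_q\{[s,t]\cap G\ne\emptyset\},\qquad \mathrm{KL}(M_q^G\|M_q^\infty)=\mu_q\{[s,t]\cap G=\emptyset\},$$

*and $\Delta_\infty(q)$ is the total mass of $\mu_q$. For $G$ finite or $G=\infty$,*

$$\mathrm{KL}(\Phi_G(q)\|q^*)\le \mathrm{KL}(M_q^G\|T^*)=\mathrm{KL}(q\|q^*)-\Delta_G(q).\tag{2}$$

Thus the gain is increasing and subadditive in $G$, and it never exceeds $\Delta_\infty$. A grid performs badly when $\mu_q$ sits on short intervals between its points. The main theorem limits how much of the mass can do so.

### 3.2 Main Theorem

The *uniform grid* is $t_n=n/(N+1)$. The *shifted grid* is $t_n=(n-U)/N$, $1\le n\le N$, where $U$ is uniform on $(0,1)$ and is drawn independently at each iteration. Set

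$$\lambda=\frac{R^2}{\epsilon N},\qquad K(\lambda)=2e^{\lambda}\sqrt{1+2\lambda}-1\le e^{4\lambda}.$$

**Theorem 3.2 (A grid keeps a fixed fraction of the continuous gain).** *For all $D$, $N$, $\epsilon$ and every coupling $q$,*

$$\Delta_G(q)\ge\frac{\Delta_\infty(q)}{K(\lambda)}\quad\text{for the uniform grid},\qquad \mathbb E_U\,\Delta_G(q)\ge\frac{\Delta_\infty(q)}{8(1+\lambda)}\quad\text{for the shifted grid}.$$

In particular, one uniformly random intermediate time achieves in expectation at least the fraction $\epsilon/(8\epsilon+8R^2)$ of the gain of the whole continuum.

**Corollary 3.3 (D-IMF tracks IMF).**

*(a) Every D-IMF run on the uniform grid satisfies*

$$\sum_{l\ge0}\mathrm{KL}\big(M_{q^l}^G\,\big\|\,M_{q^l}^\infty\big)\le\big(K(\lambda)-1\big)\,\mathrm{KL}(q^0\|q^*).$$

*The right side is $O(1/N)$. For each $l$, the $l$-th D-IMF iterate converges weakly to the $l$-th IMF iterate as $N\to\infty$.*

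*(b) Suppose that $\mathrm{KL}(M_q^\infty\|T^*)\le(1-\kappa)\mathrm{KL}(q\|q^*)$ for all $q$. Then D-IMF on the uniform and shifted grids satisfies, respectively,*

$$\mathrm{KL}(q^l\|q^*)\le\Big(1-\frac{\kappa}{K(\lambda)}\Big)^l\mathrm{KL}(q^0\|q^*),\qquad \mathbb E\,\mathrm{KL}(q^l\|q^*)\le\Big(1-\frac{\kappa}{8(1+\lambda)}\Big)^l\mathrm{KL}(q^0\|q^*).$$

### 3.3 Exact Local Rates

The gain describes the Markovian half of an iteration. Near the solution it determines the rate of the full iteration. The perturbations of $q^*$ that preserve the marginals form the space

$$\mathcal H=\{f\in L^2(q^*):\ \mathbb E[f\mid X]=\mathbb E[f\mid Y]=0\}.$$

**Proposition 3.4 (Linearization).** *Bounded functions are dense in $\mathcal H$. For $G$ finite or $G=\infty$, there is a self-adjoint operator $0\preceq L_G\preceq I$ on $\mathcal H$ with the following property. If $f\in\mathcal H$ is bounded and $q_\eta=(1+\eta f)q^*$, then as $\eta\to0$,*

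$$\mathrm{KL}(\Phi_G(q_\eta)\|q^*)=\tfrac{\eta^2}{2}\|L_Gf\|^2+o(\eta^2),\qquad \Delta_G(q_\eta)=\tfrac{\eta^2}{2}\langle f,(I-L_G)f\rangle+o(\eta^2).$$

We call $\gamma_G=1-\|L_G\|$ the *local rate*. The worst-case factor by which a full iteration multiplies the KL error of such a small perturbation is exactly $(1-\gamma_G)^2$.

For a random grid put $\bar\gamma=1-\|\mathbb EL_G\|$. Since $(\mathbb EL_G)^2\preceq\mathbb EL_G^2\preceq\mathbb EL_G$, the worst-case mean factor lies between $(1-\bar\gamma)^2$ and $1-\bar\gamma$. The *slowdown* in §1 is $\gamma_\infty/\gamma_G$ or $\gamma_\infty/\bar\gamma$.

**Theorem 3.5 (Comparison of rates).**

*(a) Every grid has $0<\gamma_G\le\gamma_\infty$. The uniform grid has $\gamma_G\ge\gamma_\infty/K(\lambda)$. The shifted grid has $\bar\gamma\ge\gamma_\infty/(8(1+\lambda))$.*

*(b) On any fixed finite grid, every D-IMF run satisfies $\limsup_l\mathrm{KL}(q^l\|q^*)^{1/l}\le(1-\gamma_G)^2$.*

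For example, suppose a full IMF iteration multiplies the KL error by at most $\theta<1$. Then $\gamma_\infty\ge1-\sqrt\theta$. Hence every run on the uniform grid has asymptotic factor at most $\big(1-(1-\sqrt\theta)/K(\lambda)\big)^2$.

### 3.4 Gaussian Distributions

**Proposition 3.6 (The Gaussian loss is at most linear).** *Let $q$ be a nondegenerate Gaussian coupling whose two marginal covariances are $\preceq R^2I$. Then Theorem 3.1 holds, and the uniform grid satisfies $\Delta_G(q)\ge\Delta_\infty(q)/(1+4\lambda)$.*

So $N\ge 4R^2/\epsilon$ times secure half of the continuous gain in any dimension, where $R^2$ is now the largest marginal eigenvalue. This agrees with the early levelling off in [6, §4.1]. It also shows that Gaussian experiments cannot reveal an exponential loss of gain.

### 3.5 Relation to Prior Works

**Identity.** The Pythagorean identity in (2) is known from [6, 16]. The discrete gain is written as a sum of conditional mutual informations in [8, Eq. 12]. InfoBridge [9] expresses mutual information as a single time integral of a squared drift difference, in the spirit of the I-MMSE formula [5]. Squared posterior covariances also appear in stochastic localization [3] and in Hessians of mutual information [14]. Theorem 3.1 uses these ideas to represent all grids at once by a single measure.

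**Comparison.** Gentiloni Silveri, Conforti and Durmus [4] prove exponential convergence of continuous IMF for strongly or weakly log-concave marginals and a long time horizon. Kholkin et al. [10] obtain rates for a related procedure in Gaussian cases. Sokolov and Korotin [17] prove exponential convergence of D-IMF on finite state spaces, with a guarantee that deteriorates as $N$ grows. These results bound the rate of one procedure at a time. We know of no earlier multiplicative comparison between D-IMF and IMF.

Lemma B.1 is a Gaussian instance of the fact that strong data processing constants are attained on binary inputs [13]. We include a short proof. Randomizing a time parameter to avoid bad instances is a familiar device, for example in Hamiltonian Monte Carlo [1]. We have not seen it analysed for the grid of D-IMF.

## 4 Lower Bounds

All examples are on the line, and each marginal has two atoms at distance at most $2R$.

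### 4.1 Every Fixed Grid Can Lose Exponentially

**Theorem 4.1 (Sharpness).** *Fix $R$, $\epsilon$ and $N$.*

*(a) For the uniform grid with $N$ even, some marginals have $\gamma_G\le 2\gamma_\infty/\sinh\lambda$.*

*(b) For every grid with $N$ points, some marginals have $\gamma_G\le24\lambda^{-1}e^{-\lambda/12}\gamma_\infty$.*

*(c) For every random grid with $N$ points, some marginals have $\bar\gamma\le12\gamma_\infty/\lambda$.*

Part (a) matches $K(\lambda)$ up to a factor $O(\sqrt\lambda)$ as $\lambda\to\infty$, so the constant in the exponent is exact. In these examples the ratio of rates is the limit of the ratio of gains along $q_\eta$. Theorem 3.2 is therefore sharp in the same sense.

### 4.2 A Separation Far from the Solution

The loss also occurs when IMF is fast and the error is of order one. Let $p_0$ be uniform on $\{\pm a\}$ and $p_1$ uniform on $\{\pm R\}$, with $0<a\le R$. A coupling is determined by its correlation $r\in[-1,1]$, and $q^*$ has $r=\tanh(aR/\epsilon)$.

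**Theorem 4.2 (One, exponentially many, or linearly many iterations).** *For these marginals:*

*(a) One IMF iteration gives $\mathrm{KL}(q^1\|q^*)\le4aR/\epsilon$ from every start.*

*(b) On the uniform grid, the correlation of $q^l$ tends to $(1-m(\lambda))^l r$ as $a\to0$, where $r$ is the initial correlation. Also $\gamma_\infty\to1$ and $\limsup_{a\to0}\gamma_G\le m(\lambda)\le e^{-\lambda/2}$.*

*(c) On the shifted grid, $\mathbb E\,\mathrm{KL}(q^l\|q^*)\le e^{-l/(8+8\lambda)}\,\mathrm{KL}(q^0\|q^*)+4aR/\epsilon$.*

## 5 Discussion

**Potential impact.** The results give two design rules. With a fixed grid, of order $R^2/\epsilon$ times are necessary and sufficient to stay within a constant factor of IMF on all bounded data. With fewer times, shifting the grid between iterations keeps the worst-case loss linear. The shift changes neither the fixed point nor the $N+1$ transitions needed at inference. Time steps and iterations can then be traded one for one in the worst case: for $N\le R^2/\epsilon$, the product of $N$ and the slowdown is at most $16R^2/\epsilon$.

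Appendix A lists the limitations.

## A Limitations and Future Work

**Scope.** We study exact projections and do not model learning errors. The bounds are worst-case, and $R^2/\epsilon$ is large for image data. Away from the solution we compare Markovian gains. Our comparison of full iterations is local or asymptotic.

**Open questions.** For the best fixed grid, the constant in the exponent lies between $1/12$ and $1$, and we do not determine it. IMF itself may be slow in the examples of Theorem 4.1. Nonuniform grids might do better on the instances where IMF is fast.

## B Proofs

### B.1 Proofs for Section 3.1

We use three standard facts. See [12, Chapters 6–8] for the stochastic calculus.

**Gaussian channels.** Under $T_q$ there are standard Brownian motions $B$ and $B'$, each independent of $(X,Y)$, such that

$$\frac{x_t}{\epsilon(1-t)}-\frac X\epsilon=\beta_tY+B_{\beta_t},\qquad \frac{x_s}{\epsilon s}-\frac Y\epsilon=\alpha_sX+B'_{\alpha_s}.\tag{3}$$

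Extending an observed piece of path to the right therefore observes $Y$ in fresh Gaussian noise, with clock $\beta$. Extending it to the left observes $X$, with clock $\alpha$. Given $(x_s,x_t)$, the path inside $[s,t]$ is independent of the path outside. So, for functions of $(X,Y)$, conditioning on $x_{[s,t]}$ is the same as conditioning on $(x_s,x_t)$.

**Filtering.** Let $V$ and $\xi$ be bounded and independent of a Brownian motion $B$, and observe $v\mapsto vV+B_v$. The posterior mean of $\xi$ is a martingale with differential $\operatorname{Cov}(\xi,V\mid\text{observations})\,d\tilde B_v$, where $\tilde B$ is the innovation Brownian motion.

**Girsanov's formula.** Say that a path law has *predictor* $y$ if it starts from $p_0$ and solves

$$dx_t=\frac{y_t-x_t}{1-t}\,dt+\sqrt\epsilon\,dW_t,$$

where $y_t$ is a bounded nonanticipating functional. The predictor determines the law. If $P$ and $P'$ have predictors $y$ and $y'$, then

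$$\mathrm{KL}(P\|P')=\frac12\int_0^1\mathbb E_P|y_t-y'_t|^2\,d\beta_t .\tag{4}$$

On $[0,\tau]$ with $\tau<1$, this is Girsanov's theorem with a bounded drift difference. Both sides increase to their full values as $\tau\uparrow1$.

**Proof of Theorem 3.1.** Put $y_{s,t}=\mathbb E_{T_q}[Y\mid x_s,x_t]$. Let $\lfloor t\rfloor$ be the largest $t_n\le t$, with $\lfloor t\rfloor=t$ when $G=\infty$.

By the innovation theorem, the restriction of $T_q$ to $[s,1)$ has drift $(y_{s,t}-x_t)/(1-t)$ in its own filtration. Hence $T_q$ has predictor $y_{0,t}$ and $M_q^G$ has predictor $y_{\lfloor t\rfloor,t}$. The pair $(x_{\lfloor t\rfloor},x_t)$ has the same law under these two measures. The predictor $y_t^*$ of $T^*$ depends only on $x_t$. So (4) gives, with all expectations under $T_q$,

$$\begin{aligned}
\Delta_G(q)&=\tfrac12\textstyle\int\mathbb E|y_{0,t}-y_{\lfloor t\rfloor,t}|^2\,d\beta_t,\\
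\mathrm{KL}(M_q^G\|M_q^\infty)&=\tfrac12\textstyle\int\mathbb E|y_{\lfloor t\rfloor,t}-y_{t,t}|^2\,d\beta_t,\\
\mathrm{KL}(M_q^G\|T^*)&=\tfrac12\textstyle\int\mathbb E|y_{\lfloor t\rfloor,t}-y^*_t|^2\,d\beta_t .
\end{aligned}$$

The difference $y_{0,t}-y_{\lfloor t\rfloor,t}$ is orthogonal to functions of $(x_{\lfloor t\rfloor},x_t)$. The first and third lines therefore add up to $\mathrm{KL}(T_q\|T^*)=\mathrm{KL}(q\|q^*)$. Together with data processing, this proves (2).

Now fix $t$ and let $s$ decrease. By (3) and the filtering formula, applied conditionally on $x_t$,

$$\mathbb E|y_{s,t}-y_{s',t}|^2=\int_s^{s'}c(v,t)\,|d\alpha_v|,\qquad 0<s\le s'\le t .$$

Martingale convergence extends this to $s=0$. Since $\mu_q=\frac12c(s,t)\,|d\alpha_s|\,d\beta_t$, the first line equals $\mu_q\{s<\lfloor t\rfloor\}$ and the second equals $\mu_q\{s>\lfloor t\rfloor\}$. Up to null sets, these are the sets in the statement. ∎

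### B.2 Proofs for Section 3.2

**Lemma B.1.** *Let $Y$ have support of diameter at most $2R$, and let $h$ be bounded and vector-valued. Let $O=\sqrt v\,Y+\mathcal N(0,I)$ with independent noise. Then*

$$\mathbb E\big|h(Y)-\mathbb E[h(Y)\mid O]\big|^2\ge m(vR^2)\,\mathbb E\big|h(Y)-\mathbb Eh(Y)\big|^2 .$$

*Proof.* Summing over coordinates, we may take $h$ scalar, centred and nonzero.

First suppose that $Y$ takes two values $y,y'$ with probabilities $p,1-p$. Let $P,Q$ be the two conditional densities of $O$. The ratio of the left side to $\operatorname{Var}h$ is

$$\int \frac{PQ}{pP+(1-p)Q}.$$

This is convex in $p$ and symmetric about $1/2$. Its minimum is therefore $\int2PQ/(P+Q)=m(v|y-y'|^2/4)\ge m(vR^2)$.

In general, the law $\nu$ of $Y$ is a mixture of laws on at most two points, each of which centres $h$. To see this, choose a pair with $h(y)>0>h(y')$ with weight

$$\frac{(h(y)-h(y'))\,\nu(dy)\,\nu(dy')}{\int h_+\,d\nu},$$

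and give $y$ the probability $|h(y')|/(h(y)-h(y'))$. On $\{h=0\}$ use point masses. Revealing the mixture component can only decrease the left side. It leaves the average variance of $h$ unchanged. The two-point case now gives the claim. ∎

**Lemma B.2 (Intervals cannot all be short).** *Put $\Psi_s(t)=\int_t^1c(s,v)\,d\beta_v$ and $\Psi'_t(s)=\int_0^sc(v,t)\,|d\alpha_v|$. These are finite, and for $0<s\le u\le t<1$,*

$$\Psi_s(t)\ge m\big(R^2(\beta_t-\beta_u)\big)\Psi_s(u),\qquad \Psi'_t(s)\ge m\big(R^2(\alpha_s-\alpha_u)\big)\Psi'_t(u).$$

*Proof.* The martingale $t\mapsto\mathbb E[X\mid x_{[s,t]}]$ has terminal value $h=\mathbb E[X\mid x_s,Y]$. By the filtering formula,

$$\Psi_s(t)=\mathbb E\big|h-\mathbb E[h\mid x_{[s,t]}]\big|^2 .$$

Condition on $x_{[s,u]}$. Then $h$ is a function of $Y$. By (3), the rest of $x_{[s,t]}$ amounts to a Gaussian observation of $Y$ with $v=\beta_t-\beta_u$. Apply Lemma B.1 and average. Time reversal gives the second inequality. ∎

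**Proof of Theorem 3.2.**

*Stage 1: splitting the cells of the uniform grid.* We choose $u_k\in[t_k,t_{k+1}]$ so that

$$R^2(\beta_{t_{k+1}}-\beta_{u_k})\le2\lambda\quad(k<N),\qquad R^2(\alpha_{t_k}-\alpha_{u_k})\le2\lambda\quad(k>0).\tag{5}$$

The choices $u_0=0$ and $u_N=1$ work because $R^2\beta_{t_1}=R^2\alpha_{t_N}=\lambda$.

For $0<k<N$ put $j=N-k$. Then $\epsilon\beta_{t_{k+1}}=(k+1)/j$ and $\epsilon\alpha_{t_k}=(j+1)/k$. A direct calculation gives

$$\Big(\frac{k+1}j-\frac2N\Big)\Big(\frac{j+1}k-\frac2N\Big)=1-\frac{(N+1)(k-j)^2}{N^2jk}\le1,$$

and both factors are positive. Define $u$ by setting $\epsilon\beta_u$ equal to the first factor. Then $\epsilon\alpha_u=1/(\epsilon\beta_u)$ is at least the second factor. So $u_k=\max(u,t_k)$ satisfies (5).

*Stage 2: the uniform grid.* Put $\omega=1/m(2\lambda)-1$. An interval that misses $G$ lies in some cell. We distinguish whether its right endpoint is above or below $u_k$.

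For $k<N$ and $s\in(t_k,t_{k+1})$, Lemma B.2 and (5) give

$$\Psi_s(\max(s,u_k))-\Psi_s(t_{k+1})\le\omega\,\Psi_s(t_{k+1}).$$

Integrating against $\frac12|d\alpha_s|$ yields

$$\mu_q\{t_k<s<t<t_{k+1},\ t>u_k\}\le\omega\,\mu_q\{t_k<s<t_{k+1}<t\}.$$

For $k>0$ and $t\in(t_k,u_k)$, we have in the same way $\Psi'_t(t)-\Psi'_t(t_k)\le\omega\,\Psi'_t(t_k)$. Hence

$$\mu_q\{t_k<s<t<u_k\}\le\omega\,\mu_q\{s<t_k<t<t_{k+1}\}.$$

In each of these two families, the sets on the right are disjoint and consist of intervals that hit $G$. Summing and using Theorem 3.1 gives $\Delta_\infty-\Delta_G\le2\omega\Delta_G$. By (1), $1+2\omega\le K(\lambda)$.

*Stage 3: the shifted grid.* The grid hits $[s,t]$ with probability $\min(1,N(t-s))$, so

$$\mathbb E_U\Delta_G=\int\min(1,N(t-s))\,d\mu_q .$$

Every interval has $s\le1/2$ or $t\ge1/2$. By symmetry, assume that $\{s\le1/2\}$ carries at least half of the mass of $\mu_q$.

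Fix $s\le1/2$ with $\Psi_s(s)>0$, and give $t$ the law $c(s,t)\,d\beta_t/\Psi_s(s)$. Write $\rho=R^2/\epsilon$. For $0<v<1/2$ we have $R^2(\beta_{s+v}-\beta_s)\le4\rho v/(1-2v)$. Lemma B.2 and (1) give

$$\mathbb P(t-s>v)\ge\exp\Big(-\frac{4\rho v}{1-2v}\Big).$$

Thus $t-s$ stochastically dominates $\xi/(4\rho+2\xi)$, where $\xi$ is a standard exponential variable. By Cauchy–Schwarz,

$$\mathbb E\min(1,N(t-s))\ge\mathbb E\frac{\xi}{4\lambda+2\xi}\ge\frac{(\mathbb E\xi)^2}{\mathbb E[\xi(4\lambda+2\xi)]}=\frac1{4(1+\lambda)} .$$

Integrating over $s\le1/2$ completes the proof. ∎

**Proof of Corollary 3.3.** Theorems 3.1 and 3.2 give $\mathrm{KL}(M_q^G\|M_q^\infty)\le(K(\lambda)-1)\Delta_G(q)$. By (2), $\sum_l\Delta_G(q^l)\le\mathrm{KL}(q^0\|q^*)$. This proves the inequality in (a).

Convergence of the iterates follows by induction and Pinsker's inequality, once $\Phi_\infty$ is shown to be weakly continuous on couplings. Let $q_n\to q$ weakly. By Bayes' formula, the predictors converge pointwise and boundedly for $0<t<1$. By (4), the projections converge in total variation on each $[0,\tau]$ with $\tau<1$. Finally,

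$$\mathbb E_{M_q^\infty}|x_1-x_\tau|\le\int_\tau^1\frac{\mathbb E_{T_q}|Y-x_t|}{1-t}\,dt+\sqrt{\epsilon D(1-\tau)}=O(\sqrt{1-\tau})$$

uniformly over couplings. This gives the continuity.

The hypothesis of (b) says that $\Delta_\infty(q)\ge\kappa\,\mathrm{KL}(q\|q^*)$. Insert Theorem 3.2 into (2) and iterate. ∎

### B.3 Proofs for Section 3.3

In this subsection expectations are under $T^*$, and $f_{s,t}=\mathbb E[f\mid x_s,x_t]$.

**Proof of Proposition 3.4.**

*Stage 1: density.* Let $w=dq^*/d(p_0\otimes p_1)$. A function $f\in L^2(q^*)$ lies in $\mathcal H$ exactly when both partial integrals of $fw$, against $p_0$ and against $p_1$, vanish. Truncate $fw$, centre it in each variable, and divide by $w$. This gives bounded approximations to $f$ within $\mathcal H$.

*Stage 2: the operator.* Let $W$ drive $T^*$, and put $dV_t=dW_t/(\sqrt\epsilon(1-t))$. Each coordinate of $V$ has quadratic variation $\beta_t$. For bounded $f\in\mathcal H$ set

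$$g_{s,t}=\mathbb E[f\,(Y-y_t^*)\mid x_s,x_t].$$

The filtering formula gives $f=\int_0^1g_{0,t}\cdot dV_t$. Define

$$\Pi f=\int_0^1g_{\lfloor t\rfloor,t}\cdot dV_t,\qquad L_Gf=\mathbb E[\Pi f\mid X,Y].$$

Since $g_{\lfloor t\rfloor,t}=\mathbb E[g_{0,t}\mid x_{\lfloor t\rfloor},x_t]$, Itô's isometry gives, for bounded $f,f'\in\mathcal H$,

$$\langle f',L_Gf\rangle=\mathbb E[\Pi f'\,\Pi f],\qquad\|\Pi f\|\le\|f\|.\tag{6}$$

*Stage 3: the expansions.* By Bayes' formula, $M_{q_\eta}^G$ has predictor $y_t^*+v_t$, where

$$v_t=\frac{\eta\, g_{\lfloor t\rfloor,t}}{1+\eta f_{\lfloor t\rfloor,t}} .$$

It is absolutely continuous with respect to $T^*$ by (2). Its density is $\zeta_\eta=\exp\big(\int v\cdot dV-\frac12\int|v|^2d\beta\big)$. Hence $(\zeta_\eta-1)/\eta\to\Pi f$ in probability.

Let $\psi(z)=z\log z-z+1\ge0$. Under $M_{q_\eta}^G$, the pair $(x_{\lfloor t\rfloor},x_t)$ has density $1+\eta f_{\lfloor t\rfloor,t}$ relative to its law under $T^*$. So (4) gives

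$$\mathbb E\psi(\zeta_\eta)=\mathrm{KL}(M_{q_\eta}^G\|T^*)=\frac{\eta^2}2\int\mathbb E\frac{|g_{\lfloor t\rfloor,t}|^2}{1+\eta f_{\lfloor t\rfloor,t}}\,d\beta_t=\frac{\eta^2}2\|\Pi f\|^2+o(\eta^2).$$

Also $\mathrm{KL}(q_\eta\|q^*)=\frac{\eta^2}{2}\|f\|^2+o(\eta^2)$. With (2) and (6), this proves the expansion of $\Delta_G$.

The nonnegative variables $\psi(\zeta_\eta)/\eta^2$ converge in probability to $(\Pi f)^2/2$, and their means converge to its mean. By Scheffé's lemma they converge in $L^1$. Since $|z-1|\le C(\sqrt{\psi(z)}+\psi(z))$, it follows that $(\zeta_\eta-1)/\eta\to\Pi f$ in $L^1$.

The density of $\Phi_G(q_\eta)$ relative to $q^*$ is $\bar\zeta_\eta=\mathbb E[\zeta_\eta\mid X,Y]$. Thus $(\bar\zeta_\eta-1)/\eta\to L_Gf$ in $L^1$. By Jensen's inequality, $\psi(\bar\zeta_\eta)/\eta^2$ is dominated by $\mathbb E[\psi(\zeta_\eta)\mid X,Y]/\eta^2$, which converges in $L^1$. Therefore $\mathbb E\psi(\bar\zeta_\eta)/\eta^2\to\|L_Gf\|^2/2$, which is the other expansion.

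Because $\Phi_G$ preserves the marginals, $L_Gf\in\mathcal H$. By (6) and density, $L_G$ extends to a self-adjoint operator with $0\preceq L_G\preceq I$. ∎

**Proof of Theorem 3.5.**

*Stage 1: comparison.* Apply Theorems 3.1 and 3.2 to $q_\eta$, divide by $\eta^2$, and let $\eta\to0$. For the shifted grid, the bound $\Delta_G(q_\eta)\le\eta^2\|f\|^2$ permits dominated convergence in $U$. We obtain $I-L_G\preceq I-L_\infty$ for every grid. For the uniform and shifted grids we obtain, respectively,

$$I-L_G\succeq\frac{I-L_\infty}{K(\lambda)},\qquad I-\mathbb E_UL_G\succeq\frac{I-L_\infty}{8(1+\lambda)} .$$

Comparing the bottoms of the spectra proves (a), apart from $\gamma_G>0$.

*Stage 2: a crude contraction.* Write $q=(1+f)q^*$, where $f$ is now only integrable. For finite $G$, the Markov property of $T^*$ gives

$$\frac{dM_q^G}{dT^*}=\frac{\prod_{n=0}^N(1+f_{t_n,t_{n+1}})}{\prod_{n=1}^N(1+f_{t_n,t_n})}.\tag{7}$$

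Fix $t\in G$. Let $k(z\mid x,y)$ be the Gaussian density of $x_t$ given the endpoints, and let $\underline k(z)>0$ be its infimum over the supports. For the grid $\{t\}$ and fixed $x_t=z$, the density (7) is a product $F_z(x,y)$ of a function of $x$ and a function of $y$. Both are bounded above and away from zero. Put $\mathsf d(a,b)=a\log(a/b)-a+b\ge0$. Then

$$\Delta_{\{t\}}(q)=\iint \mathsf d(1+f,F_z)\,k\,dq^*\,dz\ge\int\underline k(z)\int \mathsf d(1+f,F_z)\,dq^*\,dz .$$

The marginals agree, so $\int\log F_z\,dq=\int\log F_z\,dq^*$. The inner integral therefore equals

$$\mathrm{KL}(q\|q^*)+\int(F_z-1-\log F_z)\,dq^*\ge\mathrm{KL}(q\|q^*).$$

Hence $\Delta_G(q)\ge\big(\int\underline k\big)\mathrm{KL}(q\|q^*)$. This shows that $\gamma_G>0$ and that every run converges in KL.

*Stage 3: the remainder.* Let $z$ be the vector of grid values. Constants $C$ may depend on the marginals, $\epsilon$ and $G$. The likelihood of any subvector of $z$ varies over the endpoint pairs by a factor at most $\Lambda=e^{C(1+|z|)}$. By Bayes' formula, every factor in (7) lies in $[\Lambda^{-1},\Lambda]$, and

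$$|f_{0,t_1}|\le\Lambda\,\mathbb E[|f|\mid X],\qquad|f_{t_N,1}|\le\Lambda\,\mathbb E[|f|\mid Y].$$

All other terms $f_{s,t}$ in (7) are at most $\Lambda\|f\|_1$ in absolute value. The linear part of (7) is

$$\Pi f=\sum_{n=0}^Nf_{t_n,t_{n+1}}-\sum_{n=1}^Nf_{t_n,t_n}.\tag{8}$$

For bounded $f$ this agrees with the earlier $\Pi f$, since both are the limit of $(\zeta_\eta-1)/\eta$. By continuity the two agree on $\mathcal H$.

Expression (7) is affine in each of its two end factors. Taylor's formula in the other factors therefore gives

$$\Big|\frac{dM_q^G}{dT^*}-1-\Pi f\Big|\le C\Lambda^C\big(\mathbb E[|f|\mid X]+\|f\|_1\big)\big(\mathbb E[|f|\mid Y]+\|f\|_1\big).$$

The conditional expectation $\mathbb E[\Lambda^C\mid X,Y]$ is bounded, and $q^*\le C\,p_0\otimes p_1$. Write $q^l=(1+f^l)q^*$. It follows that the functions $f^l$, $l\ge1$, are uniformly bounded and satisfy

$$\|f^{l+1}-L_Gf^l\|\le C\|f^l\|^2 .$$

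Stage 2 gives $f^l\to0$ in $L^1$, hence in $L^2$. So $\limsup_l\|f^l\|^{1/l}\le\|L_G\|$. Part (b) follows from $\mathrm{KL}(q^l\|q^*)\le\|f^l\|^2$. ∎

### B.4 Proof for Section 3.4

**Proof of Proposition 3.6.** All predictors are now affine, with coefficients bounded on each $[0,\tau]$, $\tau<1$. The filtering and Girsanov formulas hold in this linear setting, so the proof of Theorem 3.1 is unchanged.

In Lemma B.2, the conditional law of $Y$ is Gaussian with covariance $\Sigma\preceq R^2I$, and $h$ is affine in $Y$. After the observation the covariance is

$$\Sigma(I+v\Sigma)^{-1}\succeq\frac{\Sigma}{1+vR^2}.$$

So Lemma B.2 holds with $1/(1+v)$ in place of $m(v)$. Stages 1 and 2 of the proof of Theorem 3.2 then apply with $\omega=2\lambda$. ∎

### B.5 Proofs for Section 4

Let $X=a\sigma$ and $Y=b\sigma'$ with $\sigma,\sigma'\in\{\pm1\}$. Put $J=ab/\epsilon$ and $u=a/(a+b)$. The normalized position at time $t$ is

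$$S=\frac{x_t}{\sqrt{\epsilon t(1-t)}}=A\sigma+B\sigma'+Z,\qquad A=a\sqrt{\alpha_t},\quad B=b\sqrt{\beta_t},\quad AB=J .$$

At $t=u$ we have $A=B=\sqrt J$.

The space $\mathcal H$ is one-dimensional. It is spanned by a function $f$ equal to $\sigma\sigma'$ plus a function of $\sigma$ plus a function of $\sigma'$. Thus $\gamma_G=\lim_{\eta\to0}\Delta_G(q_\eta)/\mathrm{KL}(q_\eta\|q^*)$, and $\bar\gamma=\mathbb E\gamma_G$. By Theorem 3.1,

$$\gamma_G\le\sum_{t\in G}\gamma_{\{t\}},\qquad\gamma_\infty\ge\gamma_{\{u\}}.\tag{9}$$

Under $T^*$, the two signs are independent given $x_t$. For $G=\{t\}$, formula (8) therefore gives

$$f-\Pi f=(\sigma-\mathbb E[\sigma\mid x_t])(\sigma'-\mathbb E[\sigma'\mid x_t]).$$

By (6),

$$\gamma_{\{t\}}\|f\|^2=\|f-\Pi f\|^2=\mathbb E\big[\operatorname{Var}(\sigma\mid x_t)\operatorname{Var}(\sigma'\mid x_t)\big].\tag{10}$$

**Proof of Theorem 4.1.**

*Stage 1: a family of marginals.* For $\tau\in\mathbb R$, choose $a/b=e^\tau$ and $\max(a,b)=R$. Then $J=\rho e^{-|\tau|}$, where $\rho=R^2/\epsilon$. Let $p_0,p_1$ be the marginals of

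$$q^*(\sigma,\sigma')\propto\exp\big(J(\sigma\sigma'-\sigma-\sigma')\big).$$

This coupling has the form given in §2.2, so it is the SB of its marginals.

Let $\phi$ be the standard normal density. Up to a constant independent of $t$, the joint density of $(\sigma,\sigma',S)$ is

$$\phi(S)\,e^{-(A^2+B^2)/2}\,e^{\sigma(AS-J)+\sigma'(BS-J)} .$$

By (10), $\gamma_{\{t\}}$ is a constant multiple of

$$i(t)=e^{-(A^2+B^2)/2}\,\mathbb E\big[\operatorname{sech}(AZ-J)\operatorname{sech}(BZ-J)\big].$$

Use $\operatorname{sech}(AZ-J)\le2e^{AZ-J}$ and shift $Z$ by $A$. Since $AB=J$, this gives $i(t)\le2e^{-J}m(B^2)$. By symmetry, $i(t)\le2e^{-J}m(A^2)$. At $t=u$, a shift by $\sqrt J$ gives the exact value

$$i(u)=e^{-3J/2}\,\mathbb E\big[e^{-\sqrt JZ}\operatorname{sech}^2(\sqrt JZ)\big]=e^{-J}m(J).$$

Put $\tau_n=\log\frac{t_n}{1-t_n}$. At $t=t_n$ we have $\max(A^2,B^2)=Je^{|\tau_n-\tau|}$. The definition of $m$ shows that $m(v)/m(J)\le e^{-(v-J)/2}$ for $v\ge J$. So (9) yields

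$$\frac{\gamma_G}{\gamma_\infty}\le2\sum_{n=1}^N\exp\Big(-\frac J2\big(e^{|\tau_n-\tau|}-1\big)\Big).\tag{11}$$

*Stage 2: choosing $\tau$.* For (a), take $\tau=0$. The grid points are $\frac12\pm\frac d{2(N+1)}$ with $d$ odd, and

$$e^{|\tau_n|}-1=\frac{2d}{N+1-d}\ge\frac{2d}N .$$

The right side of (11) is thus at most $4\sum_{d\text{ odd}}e^{-d\lambda}=2/\sinh\lambda$.

For $|\tau|\le1$ we have $J\ge\rho/3$, so the right side of (11) is at most

$$Q(\tau)=2\sum_ne^{-\rho|\tau-\tau_n|/6},\qquad\text{where}\quad\int_{\mathbb R}Q=\frac{24}\lambda .$$

For (b), remove from $[-1,1]$ the points within $1/(2N)$ of some $\tau_n$. The remaining set has length at least $1$, and the integral of $Q$ over it is at most $24\lambda^{-1}e^{-\lambda/12}$. Some $\tau$ in this set therefore satisfies the claim.

For (c), the average of $\mathbb EQ(\tau)$ over $\tau\in[-1,1]$ is at most $12/\lambda$. So some deterministic $\tau$ has $\mathbb EQ(\tau)\le12/\lambda$. ∎

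**Proof of Theorem 4.2.** Here $b=R$ and $q^*\propto e^{J\sigma\sigma'}$. Write $\mathrm I$ for mutual information.

(a) At time $u$ the signal $A\sigma+B\sigma'$ has square at most $4J$. The Gaussian capacity bound gives $\mathrm I(\sigma;x_u)\le2J$. Hence

$$\Delta_\infty(q)\ge\Delta_{\{u\}}(q)=\mathrm I(\sigma;\sigma'\mid x_u)\ge\mathrm I(\sigma;\sigma')-2J .$$

Also $\mathrm{KL}(q\|q^*)=\mathrm I(\sigma;\sigma')-Jr+\log\cosh J\le\mathrm I(\sigma;\sigma')+2J$. Therefore

$$\Delta_\infty(q)\ge\mathrm{KL}(q\|q^*)-4J,\tag{12}$$

and (2) proves (a).

(b) Keep $\sigma$ as the initial state of the chain, even when $a=0$. The density of $(\sigma,x_{t_1},\dots,x_{t_N},\sigma')$ under the projected chain is continuous in $(a,r)\in[0,R]\times[-1,1]$. By Scheffé's lemma, so is the updated correlation $r'$. It suffices to compute $r'$ at $a=0$.

At $a=0$ all bridges start from one point, so $(x_{t_1},\dots,x_{t_N},\sigma')$ is already Markov and the projection preserves its law. Moreover, $\mathbb E[\sigma\mid x_{t_1}]=r\,\mathbb E[\sigma'\mid x_{t_1}]$. Since $R^2\beta_{t_1}=\lambda$, the two-point computation in Lemma B.1 gives

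$$r'=r\,\mathbb E\big(\mathbb E[\sigma'\mid x_{t_1}]\big)^2=(1-m(\lambda))\,r .$$

For the local rates, note that $f\to\sigma\sigma'$ and $J\to0$ as $a\to0$. By (9) and (10), $\gamma_\infty\to1$. The variable $f_{0,t_1}$ is the part of the stochastic integral $\Pi f$ over $[0,t_1]$. Hence

$$1-\gamma_G=\frac{\|\Pi f\|^2}{\|f\|^2}\ge\frac{\|f_{0,t_1}\|^2}{\|f\|^2}\longrightarrow1-m(\lambda).$$

(c) By (2), Theorem 3.2 and (12),

$$\mathbb E\,\mathrm{KL}(q^{l+1}\|q^*)-4J\le\Big(1-\frac1{8(1+\lambda)}\Big)\big(\mathbb E\,\mathrm{KL}(q^l\|q^*)-4J\big).$$

Iterating this inequality proves the claim. ∎
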